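\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\widetilde\theta}

\begin{document}

\title{A short proof of the growth bounds for distributed recursive
binary identification under tampering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
In this paper, we revisit the diffusion algorithm of Guo and Zhang for
estimating a parameter from one-bit measurements that an attacker flips at
random. Their main theorem states that, with no excitation condition, the
weighted estimation error and the accumulated prediction error almost surely
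grow at most logarithmically. We give a short proof based on one potential
function and one supermartingale. The only result quoted is the maximal
inequality for nonnegative supermartingales, and the proof yields an explicit
bound valid at all times. It also closes a gap: the original argument needs
the combined estimates to stay in a prescribed ball, and an example shows that
they can leave it. The regret bound follows, as does the parameter error bound
on all connected graphs for which it is true.
\end{abstract}

\section{Introduction}

Diffusion strategies let the sensors of a network estimate a common parameter
by alternating local updates with averaging over neighbors \cite{CS}. For one
sensor with exact measurements, Lai and Wei \cite{LW} showed that least squares
is consistent under a condition much weaker than persistent excitation. Xie,
Zhang and Guo \cite{XZG} extended this theory to networks in which both
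estimates and information matrices are averaged.

Later work has added two features of real sensors. One is \emph{quantization}.
Zhang, Zhao and Guo \cite{ZZG} analyzed a projected quasi-Newton recursion for
a single binary sensor, and Wang, Zhao and Zhang \cite{WZZ} studied a
distributed projection algorithm. Similar single-agent recursions appear in
online learning as variants of the online Newton step \cite{HAK,ZYJ,FR,ZXZS}.

The other feature is \emph{tampering}. Randomly flipped bits were treated for
one sensor in \cite{GPX} and for a network by Guo and Zhang \cite{GZ}, whose
results all rest on a logarithmic growth theorem \cite[Theorem~1]{GZ}. Its
proof follows the pattern of \cite{XZG,ZZG}. It writes the network in block
form, expands a Lyapunov function into six terms, and estimates four sums, two
of them by a weighted martingale estimation theorem \cite{CG}. It also imports
two lemmas. One compares block matrices before and after averaging. The other
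asserts that the estimates stay in the smallest origin-centered ball containing
the parameter set, which is needed to apply the lower bound on the noise
density. The latter lemma fails for this algorithm, because an average with
matrix weights need not be a convex combination (Example~\ref{ex:ball}). We
therefore ask: \emph{can the growth theorem be proved directly, for the same
algorithm and hypotheses, without knowing where the combined estimates lie?}

We show that it can, and make two contributions.
\begin{enumerate}
\item We prove the growth theorem with a single potential, the weighted squared
error minus the log-determinant of the information matrix. Averaging does not
increase its network total, and a local update changes it by at most
$2\zeta\varepsilon-\zeta^2$, where $\zeta$ is a scaled prediction error and
$\varepsilon$ is bounded noise. One supermartingale finishes the proof. No block
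matrices, boundedness lemma or martingale estimation theorem are needed.
\item We sharpen the conclusions. The growth bound becomes explicit and uniform
in time, and it requires neither connectivity nor independence between nodes.
The parameter error bound of \cite[Theorem~5]{GZ} is shown to hold for a
connected graph exactly when the graph is not bipartite.
\end{enumerate}

Most of the tools are known. Comparing a quadratic error with a log-determinant
is the method of \cite{LW}, and the tangent inequality \eqref{eq:tangent} is
used for that purpose in \cite{HAK}. Lemma~\ref{lem:comb} is a nodewise form,
with a direct proof, of the two averaging inequalities of \cite{XZG}.
Inequality \eqref{eq:three} is the three-point inequality of proximal methods
\cite{CT}, which is also used for one-bit and generalized linear models in
\cite{ZYJ,ZXZS}. The supermartingale is the standard one behind the
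Azuma--Hoeffding inequality; see \cite{HRMS}. The step we have not found
elsewhere is the pairing of \eqref{eq:three} with \eqref{eq:drift}: the drift
lost when an estimate leaves the parameter set is recovered from the distance
that the next projected update must move it.

Section~2 recalls the model and the algorithm, and Section~3 contains the
proofs. Section~4 gives two counterexamples, and Section~5 closes the paper.

\subsection{Preliminaries}

{\bf Notation.} For symmetric matrices, $X\preceq Y$ denotes the semidefinite
order, and $\lambda_{\min}$, $\lambda_{\max}$ denote the extreme eigenvalues.
We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_Q^2=v^\top Qv$ for
$Q\succ0$, and $[n]=\{1,\dots,n\}$. If $X,Y\succ0$, applying $\log u\le u-1$ to
the eigenvalues of $Y^{-1}X$, which are positive, gives
\begin{equation}\label{eq:tangent}
\log\det X-\log\det Y\le\tr\big(Y^{-1}(X-Y)\big).
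\end{equation}
We use Ville's maximal inequality \cite{Ville,HRMS}: a nonnegative
supermartingale with $Z_0=1$ satisfies $\Pr\{\sup_tZ_t\ge1/\delta\}\le\delta$
for all $\delta\in(0,1)$.

\smallskip\noindent
{\bf Communication graph.} The weights form a symmetric nonnegative
$n\times n$ matrix $A=[a_{ij}]$ whose rows, and hence columns, sum to one. The
graph $G$ on $[n]$ joins $i$ to $j$ when $a_{ij}>0$, and $D(G)$ is its
diameter. A loop counts as an odd cycle, so $G$ is not bipartite if some
$a_{ii}>0$.

\section{Model Formulation}

The model, the assumptions and the algorithm are those of \cite{GZ}.

\subsection{Model Description}

An unknown $\theta\in\R^p$ and a fixed threshold $C$ determine, at node $i$ and
time $k\ge0$, an output and a bit
\[
y_{k+1,i}=\varphi_{k,i}^\top\theta+w_{k+1,i},\qquad
s^0_{k+1,i}=I\{y_{k+1,i}\le C\}.
\]
The node sees the regressor $\varphi_{k,i}$ and a corrupted bit $s_{k+1,i}$.
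For known $p_i,q_i\in[0,1)$,
\begin{align*}
\Pr\{s_{k+1,i}=0\mid s^0_{k+1,i}=1,\F_k\}&=p_i,\\
\Pr\{s_{k+1,i}=1\mid s^0_{k+1,i}=0,\F_k\}&=q_i .
\end{align*}
Here $\F_k$ is the history of the network up to time $k$. It includes the bits
received so far, so the estimates are adapted. This convention is implicit in
\cite{GZ}.

\subsection{Identifiability}

Let $F_{k,i}$ be the distribution function of $w_{k+1,i}$ given $\F_k$, and put
\[
g_{k,i}(\eta)=(1-p_i-q_i)\,F_{k,i}(C-\varphi_{k,i}^\top\eta)+q_i,
\qquad\eta\in\R^p .
\]
This is a convex combination of $1-p_i$ and $q_i$, so it lies in $[0,1]$.
Conditioning on $s^0_{k+1,i}$ gives $\E[s_{k+1,i}\mid\F_k]=g_{k,i}(\theta)$.
The dependence on $\theta$ disappears when $p_i+q_i=1$. As in \cite{GZ}, we
therefore assume throughout that $p_i+q_i\ne1$ for all $i$.

\subsection{Assumptions}

\noindent{\bf Assumption 1 (Parameter set).} The parameter lies in a known
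compact convex set $\Omega$. Write $L=\max_{\eta\in\Omega}\|\eta\|$.

\smallskip\noindent{\bf Assumption 2 (Regressors).} Each $\varphi_{k,i}$ is
$\F_k$-measurable, and $\|\varphi_{k,i}\|\le M<\infty$ a.s.

\smallskip\noindent{\bf Assumption 3 (Noises).} Each $F_{k,i}$ has a density
that is at least $f_{\min}>0$ on $J=[C-LM,\,C+LM]$.

\smallskip\noindent{\bf Assumption 4 (Graph).} Any two nodes are joined by a
path in $G$.

\begin{remark}
In \cite{GZ}, Assumption~3 also requires the noises at different nodes to be
conditionally independent. We do not need this. Assumption~4 enters only in
Theorem~\ref{thm:param}.
\end{remark}

\subsection{The Distributed Recursive Projection Algorithm}

Let $\Pi_Q(\eta)$ be the point of $\Omega$ nearest to $\eta$ in the norm
$\|\cdot\|_Q$, and set
\[
\bar\beta=f_{\min}\min_{j}|1-p_j-q_j|,\qquad
\beta_i=\bar\beta\,\sign(1-p_i-q_i),\qquad
x_{k,i}=\beta_i\varphi_{k,i}.
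\]

\noindent{\bf Algorithm 1} \cite{GZ}. Fix $\theta_{0,i}\in\Omega$ and
$H_{0,i}=P_{0,i}^{-1}\succ0$. At time $k\ge0$, node $i$ computes
$\tilde s_{k+1,i}=g_{k,i}(\theta_{k,i})-s_{k+1,i}$ and performs the
\emph{adaptation}
\begin{equation}\label{eq:adapt}
\begin{aligned}
\bar H_{k+1,i}&=H_{k,i}+x_{k,i}x_{k,i}^\top,\\
\psi_{k+1,i}&=\Pi_{\bar H_{k+1,i}}
\big(\theta_{k,i}+\tilde s_{k+1,i}\,\bar H_{k+1,i}^{-1}x_{k,i}\big),
\end{aligned}
\end{equation}
followed by the \emph{combination}
\begin{equation}\label{eq:comb}
\begin{aligned}
H_{k+1,i}&=\textstyle\sum_j a_{ij}\bar H_{k+1,j},\\
\theta_{k+1,i}&=H_{k+1,i}^{-1}\textstyle\sum_j a_{ij}\bar H_{k+1,j}\psi_{k+1,j}.
\end{aligned}
\end{equation}
In \cite{GZ} the same recursion is written in terms of $P=H^{-1}$ and
$\bar P=\bar H^{-1}$. The two forms agree because, with
$\alpha=(1+x^\top Px)^{-1}$, multiplication by $\bar H=H+xx^\top$ verifies that
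\begin{equation}\label{eq:inverse}
\bar H^{-1}x=\alpha Px,\qquad \bar H^{-1}=P-\alpha Pxx^\top P .
\end{equation}
The residual splits as $\tilde s_{k+1,i}=\gamma_{k,i}+\varepsilon_{k+1,i}$,
where
\[
\gamma_{k,i}=g_{k,i}(\theta_{k,i})-g_{k,i}(\theta),\qquad
\varepsilon_{k+1,i}=g_{k,i}(\theta)-s_{k+1,i}.
\]
By Section~2.2, $|\tilde s_{k+1,i}|\le1$, $|\varepsilon_{k+1,i}|\le1$ and
$\E[\varepsilon_{k+1,i}\mid\F_k]=0$.

\section{Main Results}

Write $\err_{k,i}=\theta_{k,i}-\theta$ and
\[
V_k=\sum_{i=1}^n\|\err_{k,i}\|_{H_{k,i}}^2,\qquad
R_{k,i}=(\varphi_{k,i}^\top\err_{k,i})^2 .
\]
In the block notation of \cite{GZ},
$V_k=\widetilde\Theta_k^\top\mathbf P_k^{-1}\widetilde\Theta_k$ and
$\sum_iR_{k,i}=\widetilde\Theta_k^\top\Phi_k\Phi_k^\top\widetilde\Theta_k$.
Let $\lambda_0=\max_i\lambda_{\max}(P_{0,i})$,
$\mu_0=\max_i\lambda_{\max}(H_{0,i})$, and
\[
r_t=\lambda_0+\sum_{i=1}^n\sum_{k=0}^t\|\varphi_{k,i}\|^2,\qquad
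\kappa=\frac1{2(1+\bar\beta^2M^2\lambda_0)} .
\]
On paths where $r_t$ never exceeds $1$, the symbol $O(\log r_t)$ is read as
$O(1)$. This reading is also needed in \cite{GZ}, since zero regressors and
$P_{0,i}=I$ give $\log r_t\equiv0$.

\begin{theorem}[Growth bounds]\label{thm:growth}
Let Assumptions 1--3 hold and let $\delta\in(0,1)$. With probability at least
$1-\delta$, Algorithm~1 satisfies, for all $t\ge0$,
\begin{equation}\label{eq:explicit}
\begin{aligned}
&\kappa V_{t+1}+\frac{\kappa^2\bar\beta^2}{2}\sum_{k=0}^t\sum_{i=1}^nR_{k,i}\\
&\qquad\le\kappa V_0+np\log\big(\lambda_0(\mu_0+\bar\beta^2r_t)\big)
+4n\log\frac1\delta .
\end{aligned}
\end{equation}
In particular, as $t\to\infty$,
\begin{equation}\label{eq:as}
\sum_{k=0}^t\sum_{i=1}^nR_{k,i}=O(\log r_t),\qquad
V_{t+1}=O(\log r_t)\qquad\text{a.s.}
\end{equation}
\end{theorem}

Assertion \eqref{eq:as} is Theorem~1 of \cite{GZ}. For the proof, note that
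adaptation adds $xx^\top$ to an information matrix and combination takes convex
combinations of these matrices. Hence, by induction,
\begin{equation}\label{eq:sandwich}
H_{k,i}\succeq\lambda_0^{-1}I,\qquad
H_{k+1,i}\preceq(\mu_0+\bar\beta^2r_k)I\qquad(k\ge0).
\end{equation}
Define the potential and the scaled prediction error
\[
W(\eta,Q)=\kappa\|\eta-\theta\|_Q^2-\log\det Q,\qquad
\zeta_{k,i}=\kappa\,x_{k,i}^\top\err_{k,i}.
\]
We need one pathwise lemma for each half of the algorithm.

\begin{lemma}[Adaptation]\label{lem:adapt}
For all $k$ and $i$,
\[
W(\psi_{k+1,i},\bar H_{k+1,i})\le W(\theta_{k,i},H_{k,i})
+2\zeta_{k,i}\varepsilon_{k+1,i}-\zeta_{k,i}^2 .
\]
\end{lemma}

\begin{proof}
Drop the indices and put
\[
v=\psi-\theta_{k,i},\qquad z=x^\top\err,\qquad d=x^\top v,\qquad
b=x^\top\bar H^{-1}x .
\]
The optimality condition for the projection in \eqref{eq:adapt}, tested at
$\theta\in\Omega$, is $(\psi-\theta)^\top(\bar Hv-\tilde sx)\le0$. Expanding
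$\|\err\|_H^2+z^2=\|(\psi-\theta)-v\|_{\bar H}^2$ therefore gives
\begin{equation}\label{eq:three}
\|\psi-\theta\|_{\bar H}^2-\|\err\|_H^2
\le z^2+2\tilde s\,(z+d)-\|v\|_{\bar H}^2 .
\end{equation}

The segment from $C-\varphi^\top\theta$ to $C-\varphi^\top\theta_{k,i}$ has
length $|z|/\bar\beta$. It starts in $J$ and ends at distance $|d|/\bar\beta$
from the point $C-\varphi^\top\psi\in J$. Its part inside $J$ thus has length
at least $(|z|-|d|)/\bar\beta$, so Assumption~3 gives $|\gamma|\ge|z|-|d|$.
Also $\gamma z\le0$, by the monotonicity of $F$ and the sign of $\beta_i$.
Hence
\begin{equation}\label{eq:drift}
\gamma z\le-z^2+|z|\,|d| .
\end{equation}
In \eqref{eq:three}, use $\tilde sz=\gamma z+\varepsilon z$ and
$\tilde sd\le|d|$, and then $|d|\le\sqrt b\,\|v\|_{\bar H}$:
\begin{align*}
\|\psi-\theta\|_{\bar H}^2-\|\err\|_H^2
&\le2\varepsilon z-z^2+2(1+|z|)|d|-\|v\|_{\bar H}^2\\
&\le2\varepsilon z-z^2+b\,(1+|z|)^2\\
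&\le2\varepsilon z-\kappa z^2+b/\kappa .
\end{align*}
The last line holds because $(1+|z|)^2\le1/\kappa+z^2/(1-\kappa)$ by
Cauchy--Schwarz, and $b=1-\alpha\le1-2\kappa\le(1-\kappa)^2$ by
\eqref{eq:inverse} and \eqref{eq:sandwich}. Multiply by $\kappa$ and add
$\log\det H-\log\det\bar H\le-b$, which is a case of \eqref{eq:tangent}.
\end{proof}

\begin{lemma}[Combination]\label{lem:comb}
For all $k$ and $i$,
\[
W(\theta_{k+1,i},H_{k+1,i})\le\sum_ja_{ij}\,W(\psi_{k+1,j},\bar H_{k+1,j}).
\]
\end{lemma}

\begin{proof}
Drop the time index. By \eqref{eq:comb},
$\sum_ja_{ij}\bar H_j(\psi_j-\theta_i)=0$. The cross terms therefore cancel
when we expand around $\theta_i$:
\[
\sum_ja_{ij}\|\psi_j-\theta\|_{\bar H_j}^2
=\|\theta_i-\theta\|_{H_i}^2+\sum_ja_{ij}\|\psi_j-\theta_i\|_{\bar H_j}^2
\ge\|\theta_i-\theta\|_{H_i}^2 .
\]
Likewise $\sum_ja_{ij}(\bar H_j-H_i)=0$, so averaging \eqref{eq:tangent} with
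$X=\bar H_j$ and $Y=H_i$ gives $\sum_ja_{ij}\log\det\bar H_j\le\log\det H_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
Let $W_k=\sum_iW(\theta_{k,i},H_{k,i})$. The columns of $A$ sum to one, so the
two lemmas give
$W_{k+1}\le W_k+\sum_i(2\zeta_{k,i}\varepsilon_{k+1,i}-\zeta_{k,i}^2)$.
Summing over $k$, we obtain
\begin{equation}\label{eq:sum}
W_{t+1}+\frac12\sum_{k=0}^t\sum_{i=1}^n\zeta_{k,i}^2\le W_0+4n\log Z_{t+1},
\end{equation}
where $Z_0=1$ and
\[
Z_{k+1}=Z_k\prod_{i=1}^n\xi_{k+1,i}^{1/n},\qquad
\xi_{k+1,i}=\exp\Big(\tfrac12\zeta_{k,i}\varepsilon_{k+1,i}
-\tfrac18\zeta_{k,i}^2\Big).
\]
For $|\varepsilon|\le1$, convexity gives
$e^{u\varepsilon}\le\cosh u+\varepsilon\sinh u$, and $\cosh u\le e^{u^2/2}$.
Taking the $\F_k$-measurable value $u=\zeta_{k,i}/2$ shows that
$\E[\xi_{k+1,i}\mid\F_k]\le1$. A geometric mean is at most the arithmetic mean,
so $(Z_k)$ is a nonnegative supermartingale. By Ville's inequality,
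$\sup_kZ_k<1/\delta$ with probability at least $1-\delta$. On this event
\eqref{eq:sum} implies \eqref{eq:explicit}, since
$\zeta_{k,i}^2=\kappa^2\bar\beta^2R_{k,i}$ and, by \eqref{eq:sandwich},
\[
\log\det H_{t+1,i}-\log\det H_{0,i}
\le p\log\big(\lambda_0(\mu_0+\bar\beta^2r_t)\big).
\]
Letting $\delta\downarrow0$, we see that almost every path satisfies
\eqref{eq:explicit} for some $\delta>0$ and all $t$. This proves \eqref{eq:as}.
\end{proof}

\begin{remark}
The proof uses $\psi_{k+1,i}\in\Omega$, which the projection guarantees, but no
bound on $\theta_{k,i}$. It uses $A$ only through nonnegativity and the row and
column sums. Theorem~\ref{thm:growth} thus remains true, with the same
constants, for any deterministic sequence of doubly stochastic weight matrices,
symmetric or not.
\end{remark}

We turn to the two consequences drawn in \cite{GZ}. When the noise is
integrable, node $i$ predicts its next output by
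$\widehat y_{k+1,i}=\varphi_{k,i}^\top\theta_{k,i}+\E[w_{k+1,i}\mid\F_k]$.

\begin{theorem}[Accumulated regret]\label{thm:regret}
If Assumptions 1--3 hold and the noise is integrable, then
\[
\sum_{i=1}^n\sum_{k=0}^t
\big(\E[y_{k+1,i}\mid\F_k]-\widehat y_{k+1,i}\big)^2=O(\log r_t)
\quad\text{a.s.}
\]
\end{theorem}

\begin{proof}
The summand equals $R_{k,i}$, so this is the first bound in \eqref{eq:as}.
\end{proof}

\begin{theorem}[Parameter convergence]\label{thm:param}
Let Assumptions 1--4 hold, and suppose that $G$ is not bipartite. Put
\[
S_t=\sum_{j=1}^nH_{0,j}+\sum_{j=1}^n\sum_{k=0}^t\varphi_{k,j}\varphi_{k,j}^\top,
\qquad\lambda_{\min}^{n,t}=\lambda_{\min}(S_{t-D(G)+1}).
\]
Then, as $t\to\infty$,
\[
\sum_{i=1}^n\|\err_{t+1,i}\|^2
=O\Big(\frac{\log r_t}{\lambda_{\min}^{n,t}}\Big)\quad\text{a.s.}
\]
\end{theorem}

\begin{proof}
We unroll the information recursion as in \cite{XZG,GZ}. Any two nodes are
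joined by a walk of even length, with a detour around an odd cycle if
necessary, and retracing an edge lengthens a walk by two. So for some $m\ge1$
all entries of $A^m$ are at least some $\underline a>0$. The same then holds
for $A^\ell=A^{\ell-m}A^m$ whenever $\ell\ge m$. For $t\ge m$,
\eqref{eq:adapt} and \eqref{eq:comb} give
\begin{align*}
H_{t+1,i}&=\sum_j(A^{t+1})_{ij}H_{0,j}
+\bar\beta^2\sum_j\sum_{k=0}^t(A^{t+1-k})_{ij}\,
\varphi_{k,j}\varphi_{k,j}^\top\\
&\succeq c\,S_{t+1-m},\qquad c=\underline a\min\{1,\bar\beta^2\}.
\end{align*}
By Assumption~2 and \eqref{eq:sandwich},
\[
S_{t-D(G)+1}\preceq S_{t+1-m}+nmM^2I
\preceq\big(c^{-1}+nmM^2\lambda_0\big)H_{t+1,i}.
\]
Hence $\lambda_{\min}^{n,t}\sum_i\|\err_{t+1,i}\|^2=O(V_{t+1})$, and
\eqref{eq:as} applies.
\end{proof}

\begin{remark}
The statement of \cite[Theorem~5]{GZ} does not exclude bipartite graphs. Its
proof, however, takes all entries of $A^\ell$ to be positive for
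$\ell\ge D(G)$, which is impossible for such graphs. Example~\ref{ex:bip} shows
that the exclusion is necessary.
\end{remark}

\section{Examples}

Both examples are computed exactly, and neither is used in the proofs above.
They take $C=0$, $p_i=q_i=0$, $L=M=1$, and independent standard Gaussian noises
with density $f$, so that $\bar\beta=f_{\min}=f(1)$.

\begin{example}[Combination can leave the ball of radius $L$]\label{ex:ball}
Let $n=p=2$, let all $a_{ij}=1/2$, and let $\Omega$ be the closed unit disc.
Take $\varphi_{0,1}=\varphi_{0,2}=0$ and
\[
\theta_{0,1}=\begin{bmatrix}1\\0\end{bmatrix},\quad
\theta_{0,2}=\begin{bmatrix}0\\1\end{bmatrix},\quad
H_{0,1}=\diag(3,1),\quad H_{0,2}=\diag(1,3).
\]
The first adaptation changes nothing. Combination gives $H_{1,i}=2I$ and
$\theta_{1,i}=(3/4,3/4)^\top$, whose norm is $\rho=3\sqrt2/4>1$. So the bound
$\|\theta_{k+1,i}\|\le L$ of \cite[Lemma~2]{GZ} fails for Algorithm~1. (That
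lemma is attributed there to \cite{WZZ}. We make no claim about the setting of
\cite{WZZ}.)

The drift estimate that depends on this bound fails as well. If
$\theta=\varphi_{1,i}=(1,1)^\top/\sqrt2$, then at $k=1$ both nodes have, in the
notation of the proof of Lemma~\ref{lem:adapt},
\[
|\gamma|=\int_1^\rho f(u)\,du<(\rho-1)f(1)=|z| .
\]
Thus the inequality $\gamma z\le-z^2$ used in \cite{GZ} is false here, and the
term $|z||d|$ cannot be dropped from \eqref{eq:drift}.
\end{example}

\begin{example}[Bipartite graphs]\label{ex:bip}
Let $G$ be any connected bipartite graph, with classes $U_0$ and $U_1$. Take
$p=1$, $\Omega=[-1,1]$, $\theta=0$ and $\theta_{0,i}=H_{0,i}=1$. Set
$\varphi_{k,i}=0$ for $i\in U_{k\bmod2}$ and $\varphi_{k,i}=1$ otherwise. Then
$\theta_{k,i}=1$ for all $k$ and all $i\in U_{k\bmod2}$, by induction on $k$.
Indeed, these nodes have zero regressors at time $k$, so $\psi_{k+1,i}=1$, and
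the nodes of the other class average over them alone. Hence
$\sum_i\|\err_{k,i}\|^2\ge1$ for every $k$. But $r_t$ and
$\lambda_{\min}^{n,t}$ both grow linearly, so
$\log r_t/\lambda_{\min}^{n,t}\to0$. The conclusion of
Theorem~\ref{thm:param} fails although Assumptions 1--4 hold.
\end{example}

\section{Conclusion}

The growth theorem of Guo and Zhang follows from two pathwise inequalities for
one potential, together with Ville's inequality. Keeping the negative term in
the projection inequality makes a bound on the combined estimates unnecessary,
so the theorem holds for the algorithm as proposed, with no second projection
and no stronger assumption on the noise.

The flip probabilities were assumed known. A natural next question is whether
Lemma~\ref{lem:adapt} can also absorb the error made when they are estimated
online, as is done for a single sensor in \cite{GPX}.

\end{document}
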